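\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\hilb}{hilb}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\mean}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Repetition times and min-entropy:\\
A direct proof of the short memory bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  D\k{e}bowski proved that, for a stationary finite-alphabet process
  with short memory, the logarithm of the repetition time is almost
  surely bounded by the block min-entropy, in the sense of power-law
  exponents. We derive this theorem from one Chebyshev-type estimate
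  and the Borel--Cantelli lemma. The proof takes a few lines, works for
  countable alphabets, and removes a logarithmic factor from the
  underlying quantitative bound. We also give self-contained proofs of
  his two companion theorems: a sandwich bound for the recurrence time
  of a stationary ergodic finite-alphabet process, and a lower bound
  for the repetition time of a stationary countable-alphabet process.
\end{abstract}

\section{Introduction}
\label{secIntro}

A probability can be easier to estimate than the expectation from which
one meant to deduce it. This note records a case in point. Its subject
is the theorem of D\k{e}bowski \cite[Theorem 2]{D23} that bounds the
repetition time by the min-entropy under short memory.

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process with values in a
countable alphabet, realized on the sequence space with the shift
$X_i\circ T=X_{i+1}$. Write $X_j^k:=(X_j,\ldots,X_k)$. The recurrence
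time and the repetition time are, respectively,
\begin{align}
  R^{(1)}_k&:=\inf\{i\ge 1: X_{i+1}^{i+k}=X_1^k\},\\
  R^{(2)}_k&:=\inf\{i\ge 1: X_{i+1}^{i+k}=X_{j+1}^{j+k}
             \text{ for some } 0\le j<i\}.
\end{align}
The first waits for the initial block to return, and the second waits
for any block to be seen twice.

We review the background, starting with recurrence. For an ergodic
process over a finite alphabet, $k^{-1}\log R^{(1)}_k$ converges almost
surely to the Shannon entropy rate \cite{WZ,OW}. Kontoyiannis \cite{K98}
approached this fact by comparing $R^{(1)}_k$ with the unconditional and
conditional probabilities of $X_1^k$.

Repetitions can come much sooner than recurrences, as Shields \cite{S92}
showed. Under suitable mixing assumptions their rate is determined by
the collision entropy; see Szpankowski \cite{Sz93} and, more recently,
Zhao \cite{Z23} and Shaabanian \cite{Sh26}. Motivated by natural
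language, D\k{e}bowski \cite{D18,D21,D23} sought bounds that remain
informative when $\log R^{(2)}_k$ grows like a fractional power of $k$.
Our aim is to reach the bounds of \cite{D23} by a shorter route. Two
pieces of notation are needed to state them.

The first is the Hilberg exponent,
\begin{align}
  \hilb a_k:=\limsup_{k\to\infty}\frac{\log\max\{1,a_k\}}{\log k},
\end{align}
where logarithms are natural. We write $a_k\lesssim b_k$ if
$\hilb a_k\le\hilb b_k$, and $a_k\sim b_k$ if the exponents are equal.
The exponent is monotone, ignores finitely many terms and positive
constant factors, and vanishes for constants and for $\log k$. Since
$a+b\le 2\max\{a,b\}$, it satisfies
\begin{align}
  \label{Sum}
  \hilb(a_k+b_k)\le\max\{\hilb a_k,\hilb b_k\}.
\end{align}

The second is entropy. We use the Shannon entropy
$H_1(X):=\mean[-\log P(X)]$ and the min-entropies
\begin{align*}
  H_\infty(X)&:=-\log\max_x P(X=x),
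  &
  H_\infty(X|Y)&:=-\log\mean\max_x P(X=x|Y).
\end{align*}

The three theorems below are numbered as in \cite{D23}. Theorem
\ref{thmTwo} is the main result of that paper, and its proof is
independent of the other two.

\begin{theorem}
  \label{thmOne}
  Let the process be stationary and ergodic over a $D$-ary alphabet, and
  put $N_k:=\max\{N: N\log N\le D^k\}$. Then almost surely
  \begin{align}
    \label{One}
    -\log P(X_1^k|X_{k+1}^{N_k})\lesssim\log R^{(1)}_k
    \lesssim-\log P(X_1^k)\lesssim H_1(X_1^k).
  \end{align}
  The last relation holds with $\sim$ provided that
  \begin{align}
    \label{Varentropy}
    \limsup_{k\to\infty}\frac{\sqrt{\var\log P(X_1^k)}}{H_1(X_1^k)}<1.
  \end{align}
\end{theorem}

\noindent
\emph{Remark:} In \cite{D23} the first term of (\ref{One}) is printed
without the minus sign. We prove the stronger, intended version.

\begin{definition}[short memory \cite{D23}]
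  For a string $w$ of length $k$, let
  \begin{align}
    F_n(w)&:=\sum_{i=0}^{n-1}\ind{X_{i+1}^{i+k}=w},
    &
    \gamma_k&:=\sup_{n\ge 1}\sup_{w}\frac{\var F_n(w)}{\mean F_n(w)},
  \end{align}
  where the inner supremum is over strings of length $k$ and positive
  probability. The process has short memory if $\log\gamma_k\sim 0$.
\end{definition}

\noindent
\emph{Remark:} As noted in \cite{D23}, short memory follows from
summability of the mixing rate $\phi(m):=\sup|P(B|A)-P(B)|$, taken over
$A\in\sigma(X_i:i\le 0)$ with $P(A)>0$ and $B\in\sigma(X_i:i\ge m)$.
Indeed, put $p=P(X_1^k=w)$. Two summands of $F_n(w)$ at distance $j$ have
covariance at most $p$ if $j<k$, and at most $p\,\phi(j-k+1)$ otherwise.
Hence
\begin{align}
  \label{Phi}
  \var F_n(w)\le np\Big(2k-1+2\sum_{m=1}^n\phi(m)\Big),
\end{align}
so $\gamma_k=O(k)$ when $\sum_m\phi(m)<\infty$.

\begin{theorem}
  \label{thmTwo}
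  Let the process be stationary over a countable alphabet and have short
  memory. Then almost surely
  \begin{align}
    \label{Two}
    \log R^{(2)}_k\lesssim H_\infty(X_1^k).
  \end{align}
\end{theorem}

\noindent
\emph{Remark 1:} The only earlier proof that we know is the one in
\cite{D23}, for finite alphabets. It writes the expectation of a
truncated second-visit time as an integral of tail probabilities and
estimates the integrand by a one-sided second moment inequality. The
resulting harmonic integral is cut off by the pigeonhole principle, and
the Markov inequality then turns the expectation back into a tail
probability.

We keep D\k{e}bowski's idea of using the variance of the count of a most
probable string. Our observation is that a single sample size suffices.
Until the first repetition this count is at most $1$, which is unlikely
once its mean is large. The integral, the truncation, the pigeonhole
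bound, and the return to tail probabilities all drop out, and with them
the need for a finite alphabet. Second moments combined with the
Borel--Cantelli lemma are a standard tool for string matching
\cite{BLR,Sh26} and for hitting times \cite{GP}, and we claim no novelty
for the tool itself.

\medskip\noindent
\emph{Remark 2:} The same estimate tolerates some long memory. Let $w_k$
be a most probable string of length $k$. Conclusion (\ref{Two}) persists
if short memory is replaced by
\begin{align}
  \label{Long}
  \var F_n(w_k)\le c_k n^{2-\delta}\quad\text{for all } n,k\ge 1,
\end{align}
where $\delta\in(0,1]$ is fixed and the constants $c_k>0$ satisfy
$\log c_k\lesssim H_\infty(X_1^k)$. By (\ref{Phi}), this covers
$\phi(m)=O(m^{-\delta})$ for every $\delta\in(0,1)$.

\begin{theorem}
  \label{thmThree}
  Let the process be stationary over a countable alphabet, and put
  $I_k:=\min\{i\ge 1:\log i\ge H_\infty(X_1^k|X_{k+1}^{k+i})\}$. Then
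  almost surely
  \begin{align}
    H_\infty(X_1^k|X_{k+1}^{k+I_k})\lesssim\log I_k\lesssim\log R^{(2)}_k.
  \end{align}
  If the alphabet is finite, the first relation holds with $\sim$.
\end{theorem}

\noindent
\emph{Remark:} We use the same union bound as \cite{D23}, but apply it
directly in terms of $I_k$. This avoids the weighted conditional entropy
introduced there.

\medskip
Section \ref{secRec} treats the recurrence time. Sections \ref{secUpper}
and \ref{secLower} bound the repetition time from above and from below,
and Section \ref{secLast} reads off the Hilberg exponents. The whole
proof of Theorem \ref{thmTwo} consists of Lemma \ref{lemMain},
Proposition \ref{propUpper}, and the short deduction that opens Section
\ref{secLast}.

\section{Sandwich bound for the recurrence time}
\label{secRec}

This section follows the scheme of \cite{K98,D18,D23}. The first
inequality is usually deduced from Kac's lemma \cite{Kac}, but the
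classical disjointness argument behind that lemma is enough.

\begin{lemma}[cf.\ \cite{K98}]
  \label{lemKac}
  For a stationary process over a countable alphabet and $C>0$, we have
  $P\big(R^{(1)}_kP(X_1^k)\ge C\big)\le 1/C$.
\end{lemma}

\begin{proof}
  Fix $w$ with $p:=P(X_1^k=w)>0$ and let $n:=\lceil C/p\rceil$. The $n$
  events $\{X_{i+1}^{i+k}=w,\ R^{(1)}_k\circ T^i\ge n\}$, $0\le i<n$, are
  disjoint and equally likely. Thus
  $P(X_1^k=w,\ R^{(1)}_k\ge C/p)\le 1/n\le p/C$. Sum over $w$.
\end{proof}

For the opposite bound we use a familiar fact, cf.\ \cite{D11,D23}. For
all $k,i\ge 1$ there is a function $g_{k,i}$ such that
\begin{align}
  \label{Guess}
  X_{i+1}^{i+k}=X_1^k\implies X_1^k=g_{k,i}(X_{k+1}^{k+i}).
\end{align}
Indeed, the equations $X_j=X_{j+i}$, read in the order
$j=k,k-1,\ldots,1$, recover $X_1^k$ from $X_{k+1}^{k+i}$ even if the two
copies overlap.

\begin{lemma}[cf.\ \cite{K98,D23}]
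  \label{lemKon}
  For a process over a $D$-ary alphabet, an integer $M\ge 1$, and $c>0$,
  \begin{align}
    \label{Kon}
    P\big(R^{(1)}_kP(X_1^k|X_{k+1}^{k+M})\le c\big)
    \le c\,(1+\log M+D^k/M).
  \end{align}
\end{lemma}

\begin{proof}
  Condition on $X_{k+1}^{k+M}$ and split the event according to
  $R^{(1)}_k$. If $R^{(1)}_k=i\le M$, then $X_1^k$ is the single string
  given by (\ref{Guess}), and this string must have conditional
  probability at most $c/i$. If $R^{(1)}_k>M$, then $X_1^k$ is one of at
  most $D^k$ strings of conditional probability at most $c/M$. The total
  is at most $c\sum_{i=1}^M 1/i+cD^k/M$.
\end{proof}

\begin{proposition}
  \label{propRec}
  For a stationary process over a $D$-ary alphabet, almost surely for
  all large $k$,
  \begin{align*}
    -\log P(X_1^k|X_{k+1}^{N_k})-3\log k\le\log R^{(1)}_k
    \le-\log P(X_1^k)+2\log k.
  \end{align*}
\end{proposition}

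\begin{proof}
  The case $D=1$ is trivial. For $D\ge 2$ and large $k$ we have
  $\lfloor D^k/(k\log D)\rfloor\le N_k\le D^k$. Hence for $M=N_k-k$ and
  $c=k^{-3}$ the right side of (\ref{Kon}) is $O(k^{-2})$. Take $C=k^2$
  in Lemma \ref{lemKac} and apply the Borel--Cantelli lemma to both
  bounds.
\end{proof}

\section{Bounding the repetition time from above}
\label{secUpper}

Here is the estimate on which Theorem \ref{thmTwo} rests.

\begin{lemma}
  \label{lemMain}
  For a stationary process over a countable alphabet and $t>0$,
  \begin{align}
    P(R^{(2)}_k\ge t)\le\frac{(\gamma_k+2)\,e^{H_\infty(X_1^k)}}{t}.
  \end{align}
\end{lemma}

\begin{proof}
  Let $w_k$ be a most probable string of length $k$, and put
  $n:=\lceil t\rceil$, $F:=F_n(w_k)$, and
  $\mu:=\mean F=ne^{-H_\infty(X_1^k)}$. If $R^{(2)}_k\ge t$, then the
  blocks $X_{i+1}^{i+k}$ with $0\le i<n$ are distinct. So $F\le 1$, and
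  hence $\mu^2\le(F-\mu)^2+2\mu$. The right side is always non-negative,
  so taking expectations gives
  \begin{align}
    \label{Key}
    P(R^{(2)}_k\ge t)\le\frac{\var F+2\mu}{\mu^2}.
  \end{align}
  This is at most $(\gamma_k+2)/\mu$, and $n\ge t$.
\end{proof}

\begin{proposition}
  \label{propUpper}
  Let the process be stationary over a countable alphabet, and let
  $\rho_k>0$ be summable. Then almost surely for all large $k$,
  \begin{align}
    \label{Upper}
    \log R^{(2)}_k\le H_\infty(X_1^k)+\log(\gamma_k+2)-\log\rho_k.
  \end{align}
\end{proposition}

\begin{proof}
  By Lemma \ref{lemMain}, inequality (\ref{Upper}) fails with probability
  at most $\rho_k$. Apply the Borel--Cantelli lemma.
\end{proof}

\noindent
\emph{Remark:} For a $D$-ary alphabet, \cite[Proposition 2]{D23} has
$4+\gamma_k\log(1+D^k/\gamma_k)$ in place of $\gamma_k+2$. That bound
follows from ours, because
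$\gamma_k\log(1+D^k/\gamma_k)\ge\frac12\min\{\gamma_k,D^k\}$. When
$\gamma_k\le D^k$, use (\ref{Upper}) with $2\rho_k$. Otherwise use
$R^{(2)}_k\le D^k$ and $\rho_k\to 0$.

\medskip
The next statement is needed only for the extension to long memory.

\begin{proposition}
  \label{propLong}
  If a stationary process over a countable alphabet satisfies
  (\ref{Long}) with $\delta\in(0,1]$, then almost surely for all large
  $k$,
  \begin{align}
    \label{UpperLong}
    \delta\log R^{(2)}_k\le 2H_\infty(X_1^k)+\log(c_k+2)+2\log k.
  \end{align}
\end{proposition}

\begin{proof}
  In (\ref{Key}) we have $\mu\le n\le n^{2-\delta}$. Therefore
  $P(R^{(2)}_k\ge t)\le(c_k+2)e^{2H_\infty(X_1^k)}t^{-\delta}$, and
  (\ref{UpperLong}) fails with probability at most $k^{-2}$. Apply the
  Borel--Cantelli lemma.
\end{proof}

\section{Bounding the repetition time from below}
\label{secLower}

The definition of $I_k$ says that a context shorter than $I_k$ rarely
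allows one to guess $X_1^k$. By (\ref{Guess}), an early repetition would
supply a correct guess.

\begin{proposition}
  \label{propLower}
  For a stationary process over a countable alphabet, $I_k$ is finite,
  and almost surely for all large $k$,
  \begin{align}
    \label{Lower}
    \log I_k\le 2\log R^{(2)}_k+2\log k.
  \end{align}
  For a $D$-ary alphabet we also have
  \begin{align}
    \label{Context}
    \log I_k\le H_\infty(X_1^k|X_{k+1}^{k+I_k})+\log(2D).
  \end{align}
\end{proposition}

\begin{proof}
  Fix $k$, and for $i\ge 0$ let
  \begin{align}
    \label{Q}
    q_i:=e^{-H_\infty(X_1^k|X_{k+1}^{k+i})}
    =\sum_y\max_w P(X_1^k=w,\ X_{k+1}^{k+i}=y).
  \end{align}
  This is the best probability of guessing $X_1^k$ from
  $X_{k+1}^{k+i}$, so $0<q_0\le q_1\le\cdots\le 1$. Thus
  $I:=I_k=\min\{i\ge 1: iq_i\ge 1\}$ is finite, and
  \begin{align}
    \label{Small}
    q_i\le 2/I\quad\text{for } 0\le i<I.
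  \end{align}
  This is trivial for $I=1$, and otherwise
  $q_i\le q_{I-1}<1/(I-1)\le 2/I$.

  Let $k\ge 2$ and $t:=\sqrt{I}/k<I$. There are at most $t^2$ pairs of
  integers $0\le i<j\le t$. By stationarity and (\ref{Guess}), each
  satisfies $P(X_{i+1}^{i+k}=X_{j+1}^{j+k})\le q_{j-i}\le 2/I$. Hence
  $P(R^{(2)}_k\le t)\le 2/k^2$, and the Borel--Cantelli lemma gives
  (\ref{Lower}).

  Finally, deleting the last symbol of $y$ cannot decrease a summand of
  (\ref{Q}). For a $D$-ary alphabet this and (\ref{Small}) give
  $q_I\le Dq_{I-1}\le 2D/I$, which is (\ref{Context}).
\end{proof}

\section{Last step}
\label{secLast}

It remains to take Hilberg exponents.

\begin{proof}[Proof of Theorem \ref{thmTwo}]
  Take $\rho_k=k^{-2}$ in (\ref{Upper}). Since
  $\log(\gamma_k+2)\le\log 3+\max\{0,\log\gamma_k\}$, short memory gives
  $\log(\gamma_k+2)+2\log k\sim 0$. Now (\ref{Sum}) yields (\ref{Two}).
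\end{proof}

In the same way, (\ref{UpperLong}) gives the extension stated in
Remark 2. Theorem \ref{thmThree} follows from Proposition
\ref{propLower} and (\ref{Sum}), together with the inequality
$H_\infty(X_1^k|X_{k+1}^{k+I_k})\le\log I_k$ that holds by definition.

For Theorem \ref{thmOne} we must also compare the pointwise entropy with
its mean. The argument is an instance of the theory in
\cite[Section 8.1]{D21} and \cite[Section 5]{D23}, which we spell out for
completeness.

\begin{proof}[Proof of Theorem \ref{thmOne}]
  The first two relations in (\ref{One}) follow from Proposition
  \ref{propRec} and (\ref{Sum}). Put $J_k:=-\log P(X_1^k)$ and
  $m_k:=\mean J_k=H_1(X_1^k)$. Both sequences are non-negative and
  non-decreasing. By the Markov inequality and the Borel--Cantelli lemma,
  almost surely $J_{2^j}\le j^2(1+m_{2^j})$ for all large $j$. Choosing
  $j$ with $2^{j-1}<k\le 2^j$, we get
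  $J_k\le(1+\log_2k)^2(1+m_{2k})$ for all large $k$. Thus
  $J_k\lesssim m_k$ almost surely.

  Under (\ref{Varentropy}), there is $\theta\in(0,1)$ with
  $\var J_k\le\theta^3m_k^2$ for all large $k$. For these $k$, the
  Chebyshev inequality gives $P(J_k\ge(1-\theta)m_k)\ge 1-\theta$. Fix a
  subsequence along which the upper limit defining $\hilb m_k$ is
  attained. By the reverse Fatou lemma, with probability at least
  $1-\theta$ we have $J_k\ge(1-\theta)m_k$ infinitely often along it. So
  the event $A:=\{\hilb J_k\ge\hilb m_k\}$ has positive probability.
  Since $J_k\circ T\le J_{k+1}$, we have $T^{-1}A\subset A$, and
  ergodicity gives $P(A)=1$.
\end{proof}

\end{document}
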